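# Nonstationary limit points of Proximal Augmented Lagrangians with nonvanishing regularization: a four-dimensional example

Claude

*Autonomous unpublished manuscript*

**Abstract** Proximal Augmented Lagrangian methods control greediness by penalizing the distance to a reference point. The theory of Castelani, Martinez, Martínez and Svaiter requires the regularization parameter to vanish with the infeasibility. We show that a small positive bound cannot replace this requirement, even if the constraints are convex and the subproblems are strongly convex and solved exactly. Given algorithmic parameters that keep the regularization in a compact interval of positive numbers, we construct a problem with four variables, a concave quadratic objective, a box, one linear constraint and one degenerate $C^\infty$ convex constraint. Every run, from every point of the box, has a feasible limit point that satisfies the CPLD constraint qualification and is not a KKT point. The reference point may be the last iterate or, with a positive initial tolerance, the most feasible one. With convex constraints, strongly convex subproblems, a $C^3$ objective and infinitely many reference updates, three variables do not suffice. The example also applies to the unsafeguarded proximal method of multipliers with fixed parameters, if the linear constraint is kept in the subproblems.

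**Keywords** Nonlinear programming · Augmented Lagrangian method · Regularization · Counterexample · Sard's theorem

## 1 Introduction

A feasible limit point of the safeguarded Augmented Lagrangian method is a KKT point whenever it satisfies the Constant Positive Linear Dependence (CPLD) condition [2, 3]. The regularity needed is local: degeneracy elsewhere in the feasible set is irrelevant.

To prevent greediness, that is, attraction to very infeasible points with low objective values, Castelani, Martinez, Martínez and Svaiter [10] added a term $\frac{\gamma_k}{2}\|x-\bar x^{k-1}\|^2$ to the subproblems. The reference point is the iterate with the smallest feasibility-complementarity residual $R_k$. For bounded sequences they recovered the property above under the condition $\gamma_{k+1}\le\beta R_k$, together with either monotonicity of $\gamma_k$ or descent in the subproblems [10, Theorem 3.1]. The protection given by the new term is therefore withdrawn near feasibility, and in their Problem 6 greedy iterations return repeatedly when $\gamma_k$ is reduced.

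One would like to keep $\gamma_k$ constant, as in the proximal point method. A sufficiently large constant also makes the subproblems strongly convex when the objective is weakly convex and the constraints are convex. Under Slater-type conditions, methods of this kind find approximate KKT points [11, 16], and a proximal safeguarded method yields generalized KKT limit points [14]. For general constraints, the recent method of Adeoye, Latafat and Bemporad [1] again drives the regularization to zero. As far as we know, it was not known whether the local guarantee survives a constant regularization when the reference point keeps moving.

We prove that it does not. For any parameters with $0<\gamma_{\min}\le\gamma_k\le\gamma_{\max}$, Theorem 4.1 gives a $C^\infty$ problem in $\mathbb R^4$, with convex constraints and strongly convex subproblems, on which *every* run of Algorithm 2.1 below has a feasible non-KKT limit point satisfying CPLD. In particular, the bound $\gamma_{k+1}\le\beta R_k$ cannot be relaxed to $\gamma_{k+1}\le\gamma_*+\beta R_k$ for any $\gamma_*>0$. Theorem 4.2 gives the same conclusion for Rockafellar's proximal method of multipliers [17] with fixed parameters, when the linear constraint of the example is not penalized. Conversely, under our convexity assumption and with infinitely many reference updates, Algorithm 2.1 always has a stationary limit point, and all its limit points are stationary if $n\le3$ and $f\in C^3$ (Theorem 3.1).

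Several ingredients have precedents. Whitney [19] constructed a function that is not constant on an arc of critical points. Such functions allow gradient trajectories with arbitrarily small perturbations to return to noncritical points [13]. Smooth convex counterexamples were built from nested convex sets in [8, 9]. The examples in [12] and [15] concern, respectively, subgradient methods for nonsmooth functions and the nonproximal method without safeguards. In our example nobody chooses errors, subgradients or local minimizers: the increasing penalization of one fixed convex constraint produces the perturbations.

Section 2 states the algorithms, Sect. 3 contains the positive result, and Sect. 4 contains the example. Section 5 discusses its scope.

**Notation** The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball and $t_+=\max\{t,0\}$. For $u\in\mathbb R^3$ we write $u=(u',u_3)$, and $e_3=(0,0,1)$.

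## 2 Algorithms

We deal with the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^1$ and $\Omega$ is a compact convex polytope of diameter $D$. The feasible set is denoted by $C$. Numbers $0<\gamma_{\min}\le\gamma_{\max}$ are given.

**Assumption A** The functions $g_i$ are convex, $C\neq\emptyset$, and $f+\frac{\gamma_{\min}}2\|\cdot\|^2$ is strongly convex on $\Omega$.

A point $x\in C$ is *stationary* if $\nabla f(x)^T(y-x)\ge0$ for all $y\in C$. Under Assumption A, KKT points are stationary. Since CPLD is a constraint qualification [3], stationary points that satisfy it are KKT points. CPLD holds, in particular, if all the constraints are affine near the point.

Put $\Phi(x;y,\gamma)=f(x)+\frac\gamma2\|x-y\|^2$. The objective of the $k$-th subproblem is $\Phi_k+P_k$, where

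$$\Phi_k(x)=\Phi(x;\bar x^{k-1},\gamma_k),\qquad P_k(x)=\frac{\rho_k}2\sum_{i=1}^p\Big(g_i(x)+\frac{\bar\mu_i^k}{\rho_k}\Big)_+^2. \tag{2}$$

**Algorithm 2.1** The *parameters* are $\gamma_{\min}$, $\gamma_{\max}$, $\tau\in[0,1)$, $\eta>1$, $\rho_1>0$, $\mu_{\max}>0$ and tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Take any $\bar x^0\in\Omega$ and $R_0>0$. For $k=1,2,\dots$ perform the following steps.

**Step 1.** *Regularization and multipliers.* Choose $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$ and $\bar\mu^k\in[0,\mu_{\max}]^p$.

**Step 2.** *Subproblem.* Find $x^k\in\Omega$ with

$$\nabla(\Phi_k+P_k)(x^k)^T(y-x^k)\ge-\varepsilon_k\|y-x^k\|\quad\text{for all }y\in\Omega. \tag{3}$$

**Step 3.** *Penalty parameter.* Let $V_i^k=\max\{g_i(x^k),-\bar\mu_i^k/\rho_k\}$ and $R_k=\|V^k\|_\infty$. Set $\rho_{k+1}=\eta\rho_k$ if $k>1$ and $R_k>\tau R_{k-1}$. Otherwise set $\rho_{k+1}=\rho_k$.

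**Step 4.** *Reference point.* If $R_k=\min\{R_0,\dots,R_k\}$, call $k$ a *record* and set $\bar x^k=x^k$. Otherwise choose $\bar x^k\in\{\bar x^{k-1},x^k\}$. Call $k$ an *update* if $\bar x^k=x^k$.

**Remarks**

1. Updating only at records is the rule of [10]. Then $R_0$ is the residual of an infeasible initial point, or the tolerance $R_{tol}$ of [10, (14)]. Updating at every iteration is the usual proximal rule.
2. Step 1 includes the usual projected multiplier estimates.
3. With constant $\gamma_k$ and exact subproblem solutions, both the monotonicity and the descent requirements of [10] hold. Only $\gamma_{k+1}\le\beta R_k$ has been removed.

**Algorithm 2.2** (Proximal method of multipliers) Fix $\rho_k\equiv\rho>0$ and $\gamma_k\equiv\gamma\in[\gamma_{\min},\gamma_{\max}]$. Take $\bar x^0\in\Omega$ and $\bar\mu^1\ge0$. At iteration $k$, let $x^k$ minimize $\Phi_k+P_k$ on $\Omega$, and set $\bar x^k=x^k$ and $\bar\mu^{k+1}=(\bar\mu^k+\rho g(x^k))_+$.

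The first lemma collects standard estimates.

**Lemma 2.1** *Under Assumption A, each run of Algorithm 2.1 satisfies, for some $c>0$ and all $k\geq1$,*

$$\Phi_k(x^k)+P_k(x^k)\le\Phi_k(y)+P_k(y)+D\varepsilon_k\quad\text{for all }y\in\Omega, \tag{4}$$

$$\max_i g_i(x^k)\le R_k\le c\rho_k^{-1/2}. \tag{5}$$

*Moreover, $R_k\to0$, and so every limit point is feasible.*

*Proof* Inequality (4) follows from (3) and the convexity of $\Phi_k+P_k$. Taking $y\in C$ shows that $P_k(x^k)$ is bounded, and hence so is $\rho_kg_i(x^k)_+^2$. Since $g_i(x^k)\le|V_i^k|\le\max\{g_i(x^k)_+,\mu_{\max}/\rho_k\}$, we obtain (5). If $\rho_k\to\infty$, then (5) gives $R_k\to0$. Otherwise $R_k\le\tau R_{k-1}$ for all large $k$. □

## 3 Convergence

This section determines how much room there is for a counterexample. We need a Sard-type lemma. A related result for proximal subgradients in the plane appears in [5].

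**Lemma 3.1** *Let $n\le3$ and $f\in C^3(\mathbb R^n)$. Let $\Sigma$ be a compact set on which $|f(x)-f(y)|\le c\|x-y\|^2$ for some $c$. Then $f(\Sigma)$ has measure zero.*

*Proof* Adding dummy variables, we may take $n=3$. By Sard's theorem we may discard the critical points of $f$. Near any other point, where for instance $\partial_3f\ne0$, the map $x\mapsto(x',f(x))$ is bi-Lipschitz. Thus, for $x,y\in\Sigma$ in a small closed ball,

$$|f(x)-f(y)|\le c'\big(\|x'-y'\|^2+|f(x)-f(y)|^2\big).$$

After shrinking the ball, we get $|f(x)-f(y)|\le2c'\|x'-y'\|^2$.

Hence $x'\mapsto f(x)$ is well defined on a compact planar set. By the Lipschitz form of Whitney's extension theorem [18, Chap. VI, Theorem 4], it extends to a function on $\mathbb R^2$ whose gradient is Lipschitz and vanishes on that set. By Bates' theorem [6], the critical values of a function on $\mathbb R^2$ with Lipschitz gradient form a null set. Countably many balls cover the noncritical part of $\Sigma$. □

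The level-crossing argument in the next proof is familiar from stochastic approximation [7].

**Theorem 3.1** *Let Assumption A hold, and consider a run of Algorithm 2.1 with infinitely many updates. Then:*

1. *At least one limit point of $\{x^k\}$ is stationary.*
2. *If $n\le3$ and $f\in C^3$, every limit point is stationary.*

*Proof* For $y\in C$ we have $P_k(y)\le\|\bar\mu^k\|^2/(2\rho_k)$, whereas

$$P_k(x^k)=\frac{\|\bar\mu^k+\rho_kV^k\|^2}{2\rho_k}\ge\frac{\|\bar\mu^k\|^2}{2\rho_k}-p\,\mu_{\max}R_k.$$

By Lemma 2.1,

$$\Phi_k(x^k)\le\min_C\Phi_k+o(1). \tag{6}$$

Let $y^1,y^2,\dots$ be the iterates at the successive updates. Their distance to $C$ tends to zero, so (6) yields

$$f(y^l)+\frac{\gamma_{\min}}2\|y^l-y^{l-1}\|^2\le f(y^{l-1})+o(1). \tag{7}$$

Define the compact set

$$\Sigma=\Big\{x\in C: f(x)\le f(y)+\frac{\gamma_{\max}}2\|y-x\|^2\text{ for all }y\in C\Big\}.$$

Its points are stationary because $C$ is convex. By (6), if $y^l\to x$ and $y^l-y^{l-1}\to0$ along a subsequence, then $x\in\Sigma$. Such a subsequence exists by (7), since $f$ is bounded on $\Omega$. This proves the first part.

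For the second part, suppose that $\liminf f(y^l)<v<\limsup f(y^l)$. There are infinitely many $l$ with $f(y^{l-1})<v\le f(y^l)$. Along them $y^l-y^{l-1}\to0$ by (7), so $v\in f(\Sigma)$. By Lemma 3.1 such values $v$ cannot fill an interval. Therefore $f(y^l)$ converges, $y^l-y^{l-1}\to0$, and all limit points of $\{y^l\}$ lie in $\Sigma$.

Finally, let $x^k\to x^*$, $\bar x^{k-1}\to\bar x\in\Sigma$ and $\gamma_k\to\gamma$ along a subsequence. By (6), $x^*$ minimizes the strongly convex function $\Phi(\cdot;\bar x,\gamma)$ on $C$. The stationary point $\bar x$ satisfies the optimality condition of this problem. Hence $x^*=\bar x$. □

## 4 A four-dimensional example

Fix the parameters of Algorithm 2.1. Multiplying $f,\rho_1,\mu_{\max},\gamma_{\min},\gamma_{\max}$ and all the $\varepsilon_k$ by one positive constant does not change the possible sequences $\{x^k\}$. We may therefore assume that $\varepsilon_k\le1/4$ for all $k$.

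The idea is as follows. On the lower boundary of the feasible set, the objective increases along a path of stationary points from a point $a$ to a point $b$. As the penalty grows, the algorithm behaves like a proximal point method on slowly shrinking convex sets. These sets carry a shallow well, which transports the iterates up the path. The iterates are released at $b$ and descend to $a$ through regular nonstationary points. This is repeated forever, with shallower and shallower wells.

We put

$$B=B(0,5)\subset\mathbb R^3,\qquad a=e_3,\qquad q=\tfrac52e_3,\qquad b=4e_3.$$

Let $A$ be a nondecreasing $C^\infty$ function with $A=0$ on $(-\infty,1/4]$, $A=1$ on $[3/4,\infty)$ and $m:=A'(1/2)>0$.

The first lemma is a version of Whitney's example [19] that is monotone in one variable. Monotonicity is what will allow us to handle every initial point.

**Lemma 4.1** *There are a $C^2$ function $W:\mathbb R^3\to[0,1]$ with bounded Hessian and a continuous path $\sigma:[0,1]\to\mathbb R^3$ from $a$ to $b$ such that:*

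1. *$\partial_3W\ge0$, $W=0$ for $u_3\le2$, and $W=1$ for $u_3\ge3$.*
2. *$W(u)=A(\|u\|-2)$ if $\|u'\|\le1/2$ and $u_3\ge0$.*
3. *$\nabla W$ vanishes along $\sigma$, and $W\circ\sigma$ is nondecreasing.*
4. *$\|\sigma(\theta)\|\le9/2$ and $\|\sigma(\theta)-q\|\ge1/2$ for all $\theta$.*

*Proof* Take an open square $O$, centered at $(\frac12,\frac12)$ and with closure in $(0,1)^2$, that contains 64 disjoint closed squares $O_1,\dots,O_{64}$ of side $1/16$, parallel to the axes. Choose smooth functions $\chi_j:\mathbb R^2\to[0,1]$ with disjoint supports and $\chi_j=1$ on $O_j$. Choose also a smooth $\chi:\mathbb R^2\to[0,1]$ supported in $(0,1)^2$ with $\chi=1$ on $O$. For $1\le i\le512$ put

$$w_i=\tfrac1{1024}+\big(\tfrac1{16}-\tfrac1{1024}\big)\chi_{\lceil i/8\rceil},\qquad\zeta_0=0,\qquad\zeta_i=w_1+\dots+w_i.$$

Then $\zeta_{512}<1$. Define the smooth staircase

$$W_1(u)=\frac{\chi(u')}{512}\sum_{i=1}^{512}A\Big(\frac{u_3-\zeta_{i-1}(u')}{w_i(u')}\Big)+(1-\chi(u'))A(u_3).$$

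Near the graph of $\zeta_i$ over $O$, this function equals $i/512$.

The sets $Q_i=\{u:u'\in O_{\lceil i/8\rceil},\ \zeta_{i-1}(u')\le u_3\le\zeta_i(u')\}$ are cubes of side $1/16$ in $Q=[0,1]^3$, with disjoint interiors. Let $\iota_i$ be the homothety of ratio $1/16$ from $Q$ onto $Q_i$. Writing $W_0(u)=A(u_3)$, we have $W_1\circ\iota_i=(i-1+W_0)/512$ on $Q$.

Consider the $C^2$ functions $Y$ with $\partial_3Y\ge0$ that equal $W_0$ outside the interior of $Q$. They form a complete space for the $C^2$ distance. The map

$$Y\mapsto W_1+\frac1{512}\sum_{i=1}^{512}(Y-W_0)\circ\iota_i^{-1}$$

replaces $W_1$ on each $Q_i$ by $(i-1+Y\circ\iota_i^{-1})/512$. It sends the space into itself and is a contraction of ratio $16^2/512=1/2$. Its fixed point $W_*$ satisfies

$$W_*\circ\iota_i=(i-1+W_*)/512\quad\text{on }Q. \tag{8}$$

Outside the interiors of the $Q_i$, the values and gradients of $W_*$ and $W_1$ agree.

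Let $o^-=(\frac12,\frac12,0)$ and $o^+=(\frac12,\frac12,1)$. Choose a path $\pi_0$ from $o^-$ to $\iota_1(o^-)$ and, for $1\le i<512$, a path $\pi_i$ from $\iota_i(o^+)$ to $\iota_{i+1}(o^-)$, with each $\pi_i$ on the graph of $\zeta_i$ over $O$. Let $\pi_{512}$ join $\iota_{512}(o^+)$ to $o^+$ within $\{u'\in O,\ \zeta_{512}(u')\le u_3\le1\}$. Along $\pi_i$ we have $W_*=i/512$ and $\nabla W_*=0$.

To a continuous path $\pi$ in $Q$ from $o^-$ to $o^+$, associate the concatenation

$$\pi_0,\ \iota_1\circ\pi,\ \pi_1,\ \dots,\ \iota_{512}\circ\pi,\ \pi_{512},$$

parametrized on 1025 equal subintervals. This is a contraction in the uniform distance. Let $\sigma_*$ be its fixed point. By (8), the maximum of $\|\nabla W_*\|$ along $\sigma_*$ is at most $16/512$ times itself, so it is zero. Again by (8), $W_*\circ\sigma_*$ is the fixed point of the contraction that sends a continuous $h$ with $h(0)=0$, $h(1)=1$ to the concatenation of $0,\frac h{512},\frac1{512},\frac{1+h}{512},\dots,1$. This contraction preserves monotonicity, so $W_*\circ\sigma_*$ is nondecreasing.

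Finally, take a smooth $\chi_0:\mathbb R^2\to[0,1]$, supported in $\|u'\|<1$ and equal to 1 for $\|u'\|\le1/2$. Set

$$W(u)=\chi_0(u')A\Big(\sqrt{\|u'\|^2+(u_3)_+^2}-2\Big)+(1-\chi_0(u'))W_*\big(u-(1,1,2)\big).$$

The first term is smooth, since $\sqrt5<9/4$ makes it vanish for $u_3\le2$. Outside a compact set, $W=A(u_3-2)$. Let $\sigma$ be the path $\sigma_*+(1,1,2)$, preceded by a segment from $a$ and followed by a segment to $b$. On these segments $W$ takes its extreme values 0 and 1. Every point of $\sigma$ has norm at most $\sqrt{17}$, and has $\|u'\|\ge1$ or $|u_3-5/2|\ge1/2$. All four assertions follow. □

Fix $M\ge1$ with $\|\nabla^2W\|\le2M$, and $r_0\in(0,1/4]$ with $Mr_0\le\min\{1,m/500\}$. Put $\alpha=r_0/30$ and $Z=B(q,r_0/3)$. The linear constraint will come from

$$G(u)=W(q)+m\big(u_3-\tfrac52\big)-2M\|u-q\|^2+\tfrac12Mr_0^2.$$

Since $\nabla W(q)=me_3$, Taylor's formula gives

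$$\tfrac12Mr_0^2-3M\|u-q\|^2\le G(u)-W(u)\le\tfrac12Mr_0^2-M\|u-q\|^2.$$

Together with the choice of $r_0$, this shows that

$$G>W\text{ on }Z,\qquad\partial_3G>0\text{ on }B(q,r_0),\qquad G\le W-\tfrac12Mr_0^2\text{ if }\|u-q\|\ge r_0. \tag{9}$$

Lemma 4.2 constructs the moving well. The well climbs by a fixed amount, although the deformation is monotone in time and arbitrarily small.

**Lemma 4.2** *Let $0<r\le\alpha$ and $d=18Mr^2$. There are $\delta\in(0,d/200]$, a continuous path $z:[0,6]\to B$ and a continuous function $(s,u)\mapsto H_s(u)$ on $[0,6]\times\mathbb R^3$ such that:*

1. *$H_s+2M\|\cdot\|^2$ is convex. On $B$, $H_s$ is nondecreasing in $s$ and $W-3d\le H_s\le W-d/2$.*
2. *For $s\in[0,4]$, the ball $B(z(s),2r)$ lies in $B\setminus B(q,r_0)$, and $H_s-\delta\|\cdot-z(s)\|^2$ is constant on it.*
3. *For $s\in[0,1]\cup[4,6]$, $z(s)$ lies on the segment $[a,b]$, and $H_s-W-\delta\|\cdot-z(s)\|^2$ is constant in $u$.*
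4. *$z=a$ on $[0,2]\cup[5,6]$ and $z=b$ on $[3,4]$. On each of $[0,1]$ and $[5,6]$, $H_s$ does not depend on $s$.*

*Proof* For $\theta\in[0,1]$ define

$$\Pi_\theta(u)=W(\sigma(\theta))-2d-2M\big(\|u-\sigma(\theta)\|-3r\big)_+^2,\qquad Y_\theta=\max\Big\{W-3d,\ \max_{\theta'\le\theta}\Pi_{\theta'}\Big\}.$$

For any nonempty set $X$, the function $\|u\|^2-\operatorname{dist}(u,X)^2$ is a supremum of affine functions. Hence $\Pi_\theta$ and $Y_\theta$ become convex when $2M\|\cdot\|^2$ is added.

Since $\sigma(\theta)$ is critical,

$$|W(u)-W(\sigma(\theta))|\le M\|u-\sigma(\theta)\|^2\le d+2M\big(\|u-\sigma(\theta)\|-3r\big)_+^2.$$

Thus $W-3d\le Y_\theta\le W-d$. On $B(\sigma(\theta),3r)$ we have $W\le W(\sigma(\theta))+d/2$. As $W\circ\sigma$ is nondecreasing, it follows that $Y_\theta=W(\sigma(\theta))-2d$ on this ball.

Define $E_s$ and $z(s)$ as follows.

| $s$ | $E_s$ | $z(s)$ |
|---|---|---|
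| $[0,1]$ | $W-3d$ | $a$ |
| $[1,2]$ | affine in $s$, from $W-3d$ to $Y_0$ | $a$ |
| $[2,3]$ | $Y_{s-2}$ | piecewise affine from $a$ to $b$, within $r$ of $\sigma(s-2)$ |
| $[3,4]$ | affine in $s$, from $Y_1$ to $W-d$ | $b$ |
| $[4,5]$ | $W-d$ | affine from $b$ to $a$ |
| $[5,6]$ | $W-d$ | $a$ |

Then $E_s$ is nondecreasing in $s$. For $s\le4$ it is constant on $B(z(s),2r)$, and this ball lies in $B\setminus B(q,r_0)$ by Lemma 4.1.

Let $\ell(s)<\infty$ be the length of $z$ on $[0,s]$. Put

$$H_s(u)=E_s(u)+\delta\big(\|u-z(s)\|^2+20\ell(s)\big),\qquad\delta=\frac d{200+40\ell(6)}.$$

For $u\in B$, the function $z\mapsto\|u-z\|^2$ is 20-Lipschitz on $B$. So the added term is nondecreasing in $s$ and lies in $[0,d/2]$. The assertions follow. □

We now pass to four variables $x=(u,t)$. Choose $\lambda>0$ so small that, with $T=\lambda(3+50M)$,

$$8T\gamma_{\max}\le r_0,\qquad8\lambda M\le\gamma_{\min},\qquad6\lambda\le\gamma_{\min}\alpha^2. \tag{10}$$

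With $\kappa=1/(8\mu_{\max}+8)$, define

$$\Omega=[-5,5]^3\times[-T,T],\qquad f(u,t)=t-2\lambda M\|u\|^2,$$

$$g_2(u,t)=\kappa\big[\lambda\big(G(u)+2M\|u\|^2\big)-t\big].$$

The function $g_2$ is affine, and $f=\lambda G$ on the hyperplane $g_2=0$. From now on $\gamma$ ranges over $[\gamma_{\min},\gamma_{\max}]$. By (10), $\Phi(\cdot;y,\gamma)$ is strongly convex with modulus $\gamma_{\min}/2$, and

$$|\partial_t\Phi(x;y,\gamma)-1|\le r_0/4\le1/4\quad\text{for }x,y\in\Omega. \tag{11}$$

None of these data depends on $r$.

For the next two lemmas, fix $r\in(0,\alpha]$ and put

$$F_s=\max\{H_s,G\},\qquad\phi_s=\lambda\big(F_s+2M\|\cdot\|^2\big),\qquad C_s=\{(u,t):u\in B,\ \phi_s(u)\le t\le T\}.$$

On $B$ we have $-1\le F_s\le2$ and $|\phi_s|<T$. Since $3d<Mr_0^2/2$, (9) shows that $G<H_s$ at points of $B$ with $\|u-q\|\ge r_0$. It also shows that $F_s=G$ on $Z$.

The compact convex sets $C_s$ depend continuously on $s$ in the Hausdorff distance. Therefore the unique minimizer $S(s,\gamma,y)$ of $\Phi(\cdot;y,\gamma)$ on $C_s$ is uniformly continuous in $(s,\gamma,y)$, for $y\in\Omega$. By (11), it lies on the graph of $\phi_s$. For $v\in B$, let $U(s,\gamma,v)$ be the $u$-component of $S(s,\gamma,(v,\phi_s(v)))$.

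Lemma 4.3 describes one step of this map. We write $J(u)=\|u'\|+(u_3-5/2)/10$.

**Lemma 4.3** *Let $u=U(s,\gamma,v)$. Then:*

1. *$\|u-v\|\le\alpha$.*
2. *If $s\in[0,1]\cup[5,6]$, then $a$ is the only minimizer of $F_s$ on $B$, and $F_s(u)\le F_s(v)$, strictly if $v\ne a$.*
3. *If $s\le4$ and $\|v-z(s)\|\le r$, then $\|u-z(s)\|<r$.*
4. *If $s\ge4$, $v_3\ge\frac52+\frac32r_0$ and $\|v'\|\le\alpha v_3$, then $\|u'\|<\alpha u_3$.*
5. *If $s\ge4$ and $\|v-q\|\le3r_0$, then $J(u)<J(v)$.*

*Proof* Put $y=(v,\phi_s(v))$. By convexity, $\Phi(\cdot;y,\gamma)\le f(y)=\lambda F_s(v)$ on the segment from $y$ to $S(s,\gamma,y)$. Moreover, $f(w,t)\ge\lambda F_s(w)$ on $C_s$. Hence

$$\lambda F_s(w)+\frac\gamma2\|w-v\|^2\le\lambda F_s(v)\quad\text{for all }w\in[v,u]. \tag{12}$$

With (10), this proves the first assertion.

If $u=v$, comparison with the points $(w,\phi_s(w))$ gives $F_s(w)\ge F_s(v)-O(\|w-v\|^2)$ on $B$. Thus $u\ne v$ whenever $F_s$ has a negative derivative at $v$ in a direction that is feasible for $B$.

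Let $s\in[0,1]\cup[5,6]$ and $v\ne a$. If $v_3>1$, then $-e_3$ is such a direction. Indeed, $\partial_3H_s(v)\ge2\delta(v_3-1)>0$, and either $G(v)<H_s(v)$ or $\partial_3G(v)>0$. If $v_3\le1$, then $F_s-\delta\|\cdot-a\|^2$ is constant near $v$, and $a-v$ is such a direction. With (12), the second assertion follows.

For the third, recall that $F_s-\delta\|\cdot-z(s)\|^2$ is constant on $B(z(s),2r)$. If $u=v$, then $v=z(s)$. Otherwise, by (12), every $w\ne v$ of $[v,u]$ in this ball satisfies $\|w-z(s)\|<r$. So the segment cannot leave the ball, and we may take $w=u$.

Now let $s\ge4$. The convex program that defines $S$ has a strictly feasible point. Its optimality conditions give

$$\gamma(v-u)=\nu\lambda\xi+\big(4\lambda M(\nu-1)+\nu'\big)u. \tag{13}$$

Here $\nu=\partial_t\Phi$ is the multiplier of $\phi_s\le t$, so $|\nu-1|\le r_0/4$. The vector $\xi$ is a convex combination of the gradients of those of $H_s,G$ that attain the maximum at $u$. The number $\nu'\ge0$ vanishes if $\|u\|<5$.

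In the fourth assertion, $\|u'\|\le6\alpha<1/2$ and $u_3>5/2+r_0$. So $G$ is inactive and $W$ is radial near $u$. Therefore $\xi+2\delta z(s)$ is a multiple of $u$. By (13), so is $\gamma v+2\nu\lambda\delta z(s)$. Since $z(s)$ is a positive multiple of $e_3$,

$$\frac{\|u'\|}{u_3}=\frac{\gamma\|v'\|}{\gamma v_3+2\nu\lambda\delta z_3(s)}<\alpha.$$

In the fifth assertion, $\|u-q\|\le4r_0$ and $\nu'=0$. Both $\nabla G(u)$ and $\nabla H_s(u)$ are within $16Mr_0$ of $me_3$, because $20\delta\le Mr_0$. Also $4M|\nu-1|\,\|u\|/\nu\le7Mr_0$. By (13),

$$\Big\|\frac\gamma{\nu\lambda}(v-u)-me_3\Big\|\le23Mr_0\le\frac m{20}.$$

Thus $\|u'-v'\|<(v_3-u_3)/10$, which gives $J(u)<J(v)$. □

The inequalities above are strict, so they tolerate small errors. As a result, a slow sweep forces a visit to $Z$ from any initial point.

**Lemma 4.4** *There is $\Delta>0$ with the following property. Let $0=s_0\le\dots\le s_L=6$, $\gamma_l\in[\gamma_{\min},\gamma_{\max}]$ and $u^0,\dots,u^L\in B$ satisfy*

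$$s_l-s_{l-1}\le\Delta,\qquad\|u^l-U(s_l,\gamma_l,u^{l-1})\|\le\Delta\qquad(1\le l\le L).$$

*Then $u^l\in Z$ for some $l$.*

*Proof* We start with $\Delta\le\alpha$ and reduce it finitely many times.

*Capture.* Let $I$ be $[0,1]$ or $[5,6]$, and write $F=F_s$ for $s\in I$. Choose $h>0$ such that the points of $B$ with $F\le F(a)+2h$ lie in $B(a,r)$. By Lemma 4.3(2) and compactness, there is $h'\in(0,h]$ such that $U$ reduces $F$ by at least $2h'$ wherever $F\ge F(a)+h$. For small $\Delta$ and $s_l\in I$ we obtain

$$F(u^l)\le\max\{F(u^{l-1})-h',\ F(a)+2h\}.$$

At least $1/\Delta-1$ indices $l\ge1$ have $s_l\in I$. Therefore, for small $\Delta$, the last of them satisfies $u^l\in B(a,r)$. In particular, $u^L\in B(a,r)$.

*Ascent.* By compactness, the conclusion of Lemma 4.3(3) holds with a uniform bound $r'<r$. Take $\Delta$ so small that $\Delta+\|z(s)-z(s')\|\le r-r'$ whenever $|s-s'|\le\Delta$. If $s_l\le4$ and $\|u^{l-1}-z(s_l)\|\le r$, then $u^l$ is within $r$ of both $z(s_l)$ and $z(s_{l+1})$. The capture on $[0,1]$ starts this induction, because $z=a$ on $[0,2]$. So $u^l\in B(b,r)$ at the last index with $s_l\le4$. This point satisfies $u_3>3$ and $\|u'\|\le\alpha u_3$.

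*Descent.* The hypotheses of Lemma 4.3(4) and (5) define compact sets of triples $(s,\gamma,v)$. For small $\Delta$, their conclusions therefore remain true with $(v,u)=(u^{l-1},u^l)$.

Hence $\|u'\|\le\alpha u_3$ persists up to and including the first subsequent index with $u_3^l<\frac52+\frac32r_0$. This index exists because $u^L\in B(a,r)$. Steps have length at most $2\alpha$, so at this index

$$u_3^l>\tfrac52,\qquad J(u^l)\le3\alpha+\tfrac3{20}r_0=\tfrac14r_0.$$

If $v_3\ge5/2$ and $J(v)\le r_0/4$, then $\|v-q\|\le10J(v)<3r_0$. Thus $J\le r_0/4$ persists up to and including the first subsequent index with $u_3^l<5/2$. There $5/2-u_3^l\le2\alpha$, and

$$\|u^l-q\|\le\frac{r_0}4+\frac{2\alpha}{10}+2\alpha<\frac{r_0}3.\qquad\square$$

Lemma 4.5 arranges infinitely many sweeps into one nested sequence of sets. Define

$$K_\infty=\{(u,t):u\in B,\ \lambda(W(u)+2M\|u\|^2)\le t\le T\},\qquad Z^*=\{(u,t):u\in Z,\ g_2(u,t)=0\}.$$

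By (9), the compact set $Z^*$ lies in the interior of $K_\infty\subset\Omega$.

**Lemma 4.5** *There are compact convex sets $\Omega\supset K_1\supset K_2\supset\cdots$ with intersection $K_\infty$, and numbers $\omega_i>0$, with the following property, where $X_i=K_i\cap\{g_2\le0\}$. Let $y^l\in\Omega$, $\gamma_l\in[\gamma_{\min},\gamma_{\max}]$ and integers $i_l\to\infty$ satisfy, for all large $l$, $0\le i_l-i_{l-1}\le1$ and*

$$\operatorname{dist}(y^l,X_{i_l})\le\omega_{i_l},\qquad\Phi(y^l;y^{l-1},\gamma_l)\le\min_{X_{i_l+1}}\Phi(\cdot;y^{l-1},\gamma_l)+\omega_{i_l}. \tag{14}$$

*Then $\{y^l\}$ has a limit point in $Z^*$.*

*Proof* We list the sets in finite blocks. Block $j\ge1$ uses $r=3^{-j}\alpha$ and a uniform grid of $[0,6]$, whose mesh $\omega$ is fixed below. It consists of the sets

$$\{(u,t):u\in B,\ \lambda(H_s(u)+2M\|u\|^2)\le t\le T\}$$

for the successive grid values $s$, followed by an extra copy of the last set. We put $\omega_i=\omega$ throughout the block. The corresponding sets $X_i$ are the $C_s$. From one block to the next $d$ is divided by 9, so Lemma 4.2(1) shows that the sets are nested, with intersection $K_\infty$.

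Fix $j$. Consider any sequence whose indices $i_l$ run through the block with increments 0 or 1 and which satisfies (14) there. Omit the extra copy, and let $s_l$ be the grid value of $i_l$. Below, $o(1)$ tends to zero with $\omega$, uniformly over all such sequences. We claim that

$$y^l=S(s_l,\gamma_l,y^{l-1})+o(1).$$

Otherwise, letting $\omega\to0$ and taking convergent subsequences in (14), we would find a minimizer of some $\Phi(\cdot;y,\gamma)$ on some $C_s$ that differs from $S(s,\gamma,y)$. This contradicts uniqueness.

Write $S(s_l,\gamma_l,y^{l-1})=(u^l,\phi_{s_l}(u^l))$. Except at the first index, the claim and the continuity of $\phi$ give $y^{l-1}=(u^{l-1},\phi_{s_l}(u^{l-1}))+o(1)$. By the uniform continuity of $S$,

$$u^l=U(s_l,\gamma_l,u^{l-1})+o(1).$$

Fix $\omega\le\Delta$ so that all these errors are at most $\min\{\Delta,1/j\}$, where $\Delta$ is given by Lemma 4.4 for this $r$. Then some $u^l$ lies in $Z$. Since $F_s=G$ on $Z$, we get $\operatorname{dist}(y^l,Z^*)\le1/j$.

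A sequence as in the statement runs through every sufficiently late block, and the result follows. □

It remains to encode the sets $K_i$ in a single constraint. Each $K_i$ is the zero set of a nonnegative $C^\infty$ convex function $\psi_i$ on $\mathbb R^4$, as is every nonempty closed convex set [4]. Starting from $N_0=1$, choose numbers $c_1,N_1,c_2,N_2,\dots$ in this order.

Take $c_i>0$ so small that $c_i\psi_i$ and its derivatives up to order $i$ have norm at most $2^{-i}\min\{\kappa,N_{i-1}^{-2}\}$ on $\Omega\cup\{\|x\|\le i\}$. Then take $N_i\ge\max\{2N_{i-1}^3,\ i/\omega_i\}$ so large that

$$x\in\Omega,\quad\max\{c_i\psi_i(x),g_2(x)\}\le N_i^{-1/3}\quad\Longrightarrow\quad\operatorname{dist}(x,X_i)\le\omega_i, \tag{15}$$

$$\rho_1\eta^{k-1}\ge N_i\quad\Longrightarrow\quad D\varepsilon_k\le\omega_i/2. \tag{16}$$

This is possible because $\Omega$ is compact and $\varepsilon_k\to0$. The function

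$$g_1=\sum_{i\ge1}c_i\psi_i$$

is nonnegative, convex and $C^\infty$, and its zero set is $K_\infty$. Since $\psi_1,\dots,\psi_i$ vanish on $K_i$,

$$g_1\le N_i^{-2}\text{ on }K_i,\qquad\|\nabla g_1\|\le\kappa\text{ on }\Omega. \tag{17}$$

**Theorem 4.1** *For every choice of the parameters of Algorithm 2.1, there is a problem (1) with $n=4$ and $p=2$ such that:*

1. *$\Omega$ is a box, $f$ is a concave quadratic, $g_1$ is convex and $C^\infty$, $g_2$ is affine, and Assumption A holds.*
2. *Every run of Algorithm 2.1, for every $\bar x^0\in\Omega$ and $R_0>0$, has infinitely many updates and has a feasible limit point that satisfies CPLD and is neither stationary nor KKT.*

*Proof* Take the problem constructed above, for which the first part has been established.

Near a point of $Z^*$, the box constraints are inactive and $g_1$ vanishes identically. So the point is feasible and satisfies CPLD. All nearby points of the hyperplane $g_2=0$ are feasible, and on this hyperplane $f=\lambda G$ with $\partial_3G>0$. The point is therefore not stationary, and hence not KKT. It remains to find a limit point in $Z^*$.

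We first bound the residual from below. Suppose that $R_k\le1/\rho_k$. Then $(\bar\mu_i^k+\rho_kg_i(x^k))_+\le\mu_{\max}+1$ for $i=1,2$. By (11) and (17),

$$\partial_t(\Phi_k+P_k)(x^k)\ge\tfrac34-2\kappa(\mu_{\max}+1)=\tfrac12>\varepsilon_k.$$

By (3), $x^k$ lies on the face $t=-T$ of $\Omega$, where $g_1$ has a positive minimum $c_0$. Consequently,

$$R_k\ge\min\{1/\rho_k,\ c_0\}>0\quad\text{for all }k\ge1.$$

Since $R_k\to0$ by Lemma 2.1, there are infinitely many records, $\rho_k\to\infty$, and $R_k\ge1/\rho_k$ for large $k$.

Next we show that the reference point cannot miss a sweep. Let $k<k'$ be consecutive records, with $k$ large. Then $R_{k'-1}\ge R_k\ge1/\rho_k$, and (5) gives

$$\rho_{k'}\le\eta\rho_{k'-1}\le\eta c^2\rho_k^2\le\rho_k^3.$$

For large $k$, define $i(k)$ by $N_{i(k)}\le\rho_k<N_{i(k)+1}$. Since $N_{i+2}>N_{i+1}^3$, the index $i(k)$ grows by at most one between consecutive late records. The same then holds between consecutive late updates.

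Finally, let $k$ be large and $i=i(k)$. By (5),

$$\max\{g_1(x^k),g_2(x^k)\}\le c\rho_k^{-1/2}\le N_i^{-1/3}.$$

So $\operatorname{dist}(x^k,X_i)\le\omega_i$ by (15). For $y\in X_{i+1}$ we have $g_2(y)\le0$ and, by (17), $\rho_kg_1(y)\le1$. Hence

$$P_k(y)\le\frac{(\mu_{\max}+1)^2}{\rho_k}\le\frac{(\mu_{\max}+1)^2}i\,\omega_i\le\frac{\omega_i}2.$$

Since $\rho_1\eta^{k-1}\ge\rho_k\ge N_i$ and $P_k\ge0$, (4) and (16) give $\Phi_k(x^k)\le\min_{X_{i+1}}\Phi_k+\omega_i$. The iterates at the successive updates thus satisfy the hypotheses of Lemma 4.5. □

The safeguards and the geometric growth of the penalty parameter are not responsible for the failure.

**Theorem 4.2** *In the problem of Theorem 4.1, take $\Omega'=\Omega\cap\{g_2\le0\}$ as the lower-level set and penalize only $g_1$. Every run of Algorithm 2.2, for all $\rho>0$, $\gamma\in[\gamma_{\min},\gamma_{\max}]$, $\bar x^0\in\Omega'$ and $\bar\mu^1\ge0$, has a feasible limit point that satisfies CPLD and is neither stationary nor KKT.*

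*Proof* Since $g_1\ge0$, the point $x^k$ minimizes $\Phi_k+\bar\mu^kg_1+\frac\rho2g_1^2$ on $\Omega'$, and $\bar\mu^{k+1}=\bar\mu^k+\rho g_1(x^k)$.

Suppose that $\{\bar\mu^k\}$ is bounded. Then $\sum_kg_1(x^k)<\infty$, and comparison of $x^k$ with $x^{k-1}$ gives $\sum_k\|x^k-x^{k-1}\|^2<\infty$. A limit point $x^*=(u,t)$ lies in $K_\infty$, so $\nabla g_1(x^*)=0$. Passing to the limit in the optimality conditions yields

$$\nabla f(x^*)^T(y-x^*)\ge0\quad\text{for all }y\in\Omega'. \tag{18}$$

As $t>-T$ and $\partial_tf=1$, this forces $g_2(x^*)=0$. Then $G(u)\ge W(u)$, so $u\in B(q,r_0)$ by (9). Thus $x^*$ is interior to $\Omega$ and $\partial_3G(u)>0$, which contradicts (18).

Therefore $\bar\mu^k$ increases to infinity, with bounded increments. For large $k$, define $i=i(k)$ by $N_i\le\bar\mu^k<N_{i+1}$. Eventually $i(k)$ grows by at most one per iteration. Comparison with a feasible point shows that $\bar\mu^kg_1(x^k)$ is bounded, so $g_1(x^k)\le N_i^{-1/3}$ for large $k$. On $X_{i+1}$, (17) gives

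$$\bar\mu^kg_1+\frac\rho2g_1^2\le\frac{1+\rho}{N_{i+1}}\le\omega_i$$

for large $k$. By (15) and the minimality of $x^k$, conditions (14) hold, and Lemma 4.5 provides a limit point in $Z^*$. □

Strengthening CPLD to linear independence of the active gradients (LICQ) does not help, provided that we give up the convexity of $g_1$.

**Corollary 4.1** *For every choice of the parameters of Algorithm 2.1, there is a $C^\infty$ problem in $\mathbb R^4$, with a convex feasible set and strongly convex subproblems, on which every run has a feasible non-KKT limit point satisfying LICQ.*

*Proof* Replace $g_1$ by $g_1-\chi$, where $\chi\ge0$ is smooth, supported in the interior of $K_\infty$ and positive on $Z^*$, with $\|\nabla\chi\|\le\kappa$ and $\mu_{\max}\|\nabla^2\chi\|\le\gamma_{\min}/4$. The positive part of the constraint is unchanged, and (17) still holds. In the interior of $K_\infty$, the first term of $P_k$ equals

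$$\max_{0\le\nu\le\bar\mu_1^k}\Big\{\nu\Big(\frac{\bar\mu_1^k}{\rho_k}-\chi\Big)-\frac{\nu^2}{2\rho_k}\Big\}.$$

Outside the support of $\chi$ that term is unchanged. Hence $P_k+\frac{\gamma_{\min}}8\|\cdot\|^2$ is locally convex, and so convex. The subproblems thus remain strongly convex.

These are the only properties of $g_1$ used to prove Lemma 2.1 and to obtain a limit point in $Z^*$. At that point only $g_2$ is now active, so LICQ holds. The point is not KKT, because $f$ has a nonzero derivative along the hyperplane $g_2=0$. □

## 5 Final remarks

When the regularization vanishes, as in [10], a constraint qualification at a feasible limit point is enough to make it a KKT point. When the regularization stays in a compact interval of positive numbers, degeneracy in another part of the feasible set can destroy this conclusion. Exact solution of strongly convex subproblems does not prevent this, and neither does starting at a global minimizer.

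The example has three restrictions. It depends on the algorithmic parameters. Its convex constraint $g_1$ has no strictly feasible point, and the argument following (18) shows that the problem of Theorem 4.1 has no KKT points, so there is no conflict with [11, 14, 16]. Finally, only some of the limit points are shown to be nonstationary, and nothing is asserted against finite termination at an approximate KKT point. For Algorithm 2.1 under Assumption A with infinitely many updates, Theorem 3.1 shows that this last restriction is unavoidable, and that four is the least possible dimension for a $C^3$ objective.

The following questions are not answered here:

- Whether four is also the least dimension for Algorithm 2.2.
- Whether the reference point can be chosen, for instance using objective values, so that a constant regularization retains the local guarantee.
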